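# SELF-ADAPTIVE STEP-SIZES CAN HALVE THE CONVERGENCE EXPONENT IN CONVEX BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the self-adaptive bilevel algorithm of Zhao and Duan with its constant step-size counterpart BiG-SAM on the same problem, measuring the distance to the bilevel solution. For consistent split problems and sufficiently regular averaging parameters $\beta_n$, an error $O(\beta_n^a)$ for BiG-SAM, $0<a\le1$, implies an error $O(\beta_n^{a/2})$ for the self-adaptive algorithm. This halving occurs for $a=1$. Consider the projection onto $A^{-1}(Q)$, where $Q$ is closed and convex and $A$ maps onto a space of dimension at least three. Take $\beta_n=1/(n+1)$ and a constant relaxation parameter $\tau\in[1,4)$. BiG-SAM always has error $O(1/n)$. The self-adaptive algorithm always has this rate if and only if $\tau\kappa\le4$, where $\kappa$ is the condition number of $AA^*$. Otherwise its error can be of order $1/(\sqrt n\log n)$ for an open set of initial points. If $\kappa>7+4\sqrt3$, this happens for every $\tau\in(0,4)$. In the same setting, a secant rule restores the rate $O(1/n)$ without using $\|A\|$.

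**Keywords.** Condition number; Convergence rate; Convex bilevel optimization; Polyak step-size; Self-adaptive algorithm.

## 1. INTRODUCTION

Convex problems often have many minimizers, and bilevel optimization selects one of them by a second criterion. The minimum-norm solution of an inverse problem is the standard example. We consider the outer problem

$$\min_{x\in\Omega}\omega(x),\tag{1.1}$$

where $\omega$ is smooth and strongly convex and $\Omega$ is the solution set of the inner problem

$$\min_{x\in H_1}\ g(x)+f(Ax).\tag{1.2}$$

Here $f,g$ are convex and $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces. We assume that (1.2) is consistent, that is, $\Omega=\operatorname{argmin}g\cap A^{-1}(\operatorname{argmin}f)\ne\emptyset$. The solution of (1.1) is denoted by $x^*$. For $\lambda,\gamma,\mu>0$, put

$$r(x)=(I-prox_{\lambda f})Ax,\qquad T_\mu x=prox_{\lambda\mu g}(x-\mu A^*r(x)),\qquad S=I-\gamma\nabla\omega .$$

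The methods that we compare have the form

$$x_{n+1}=\beta_nSx_n+(1-\beta_n)T_{\mu_n}x_n,\qquad n\ge1.\tag{1.3}$$

In 2017, Sabach and Shtern [12] introduced BiG-SAM and proved an $O(1/n)$ rate for the inner objective. In our setting BiG-SAM is (1.3) with $\mu_n\equiv\mu$, and we allow any $\mu\in(0,2/\|A\|^2)$.

Step-sizes of Polyak type [11] remove the need to know $\|A\|$. They were used for split problems by López et al. [8] in 2012 and by Moudafi and Thakur [10] in 2014. In 2023, Zhao and Duan [13] combined (1.3) with the rule

$$\mu_n=\tau_n\frac{h_n+l_n}{\|A^*r(x_n)\|^2+2l_n},\qquad \delta\le\tau_n\le\frac{4h_n}{h_n+l_n}-\delta,\tag{1.4}$$

where $h_n=\frac12\|r(x_n)\|^2$ and $l_n=\frac12\|x_n-prox_{\lambda\mu_ng}x_n\|^2$. They proved that $x_n\to x^*$, without a rate, and reported that their method meets a tolerance on $h_n+l_n$ in less time than BiG-SAM. That test involves only the inner level. We therefore ask:

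*On a given problem, how much more slowly than BiG-SAM can the self-adaptive algorithm approach $x^*$?*

Two recent works are closest to this question. Barros et al. [1] obtained norm-error rates for Halpern iterations under Hölder error bounds. Such upper bounds do not order two step-size rules on a given problem. He et al. [6] showed, using orbits of period two, that in single-level smooth minimization the worst-case rate of the Polyak step-size has the same order as that of a constant step-size. We know of no earlier result in which the Polyak rule has a worse convergence exponent than a constant step-size on the same bilevel problem.

We first prove that the exponent is at worst halved (Theorem 3.2). This holds for general $f,g,A,\omega$ and regular $\beta_n$, with no error bound. We then study the projection onto $A^{-1}(Q)$, with $A$ surjective, $\dim H_2\ge3$, $\beta_n=1/(n+1)$ and $\tau_n\equiv\tau$. There we show that the exponent does fall from $1$ to $1/2$, and for $\tau\in[1,4)$ we determine exactly the operators for which it can fall (Corollary 3.8). For this problem we also give a rule that needs no operator norm and keeps the exponent $1$ (Theorem 3.10). Two explicit examples close the paper.

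## 2. PRELIMINARIES

We write $\Gamma_0(H)$ for the proper, convex, lower semicontinuous functions on $H$, and $P_C$ for the projection onto $C$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for large $n$. The letter $C$ also denotes positive constants that do not depend on $n$.

**Lemma 2.1** (see [2]). *Let $f\in\Gamma_0(H)$ have a minimizer, let $f_\lambda$ be its Moreau envelope, and put $F=\lambda(f_\lambda-\min f)$. Then $F$ is convex and nonnegative, $F$ vanishes on $\operatorname{argmin}f$, $\nabla F=I-prox_{\lambda f}$, and*
$$\tfrac12\|\nabla F(z)-\nabla F(z')\|^2\le F(z')-F(z)-\langle\nabla F(z),z'-z\rangle\le\tfrac12\|z-z'\|^2 .$$

**Lemma 2.2** (see [2]). *If $\psi\in\Gamma_0(H)$ and $s=prox_{\mu\psi}y$, then for all $p\in H$,*
$$\|s-p\|^2\le\|y-p\|^2-\|y-s\|^2+2\mu(\psi(p)-\psi(s)).$$

The next statement is a form of Chung's lemma [4].

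**Lemma 2.3.** *Let $\beta_n>0$ be nonincreasing with limit $0$, let $\limsup(\beta_{n+1}^{-1}-\beta_n^{-1})<c$, and let $0<a\le1$. If $b_n\ge0$ and $b_{n+1}\le(1-c\beta_n)b_n+C\beta_n^{1+a}$ for large $n$, then $b_n=O(\beta_n^a)$.*

*Proof.* For some $c'<c$ and all large $n$ we have $(\beta_{n+1}/\beta_n)^a\ge\beta_{n+1}/\beta_n\ge1-c'\beta_n$. Hence, for large $n$, the bound $b_n\le M\beta_n^a$ passes from $n$ to $n+1$ whenever $M(c-c')\ge C$. □

**Lemma 2.4.** *Let the nonempty closed convex sets $K_t$ increase with $t$, and let $K$ be the closure of their union. Then $P_{K_t}\to P_K$ uniformly on compact sets as $t\to\infty$.*

*Proof.* We have $\|P_{K_t}z-P_Kz\|^2\le\operatorname{dist}(z,K_t)^2-\operatorname{dist}(z,K)^2\to0$, and projections are nonexpansive. □

## 3. MAIN RESULTS

We begin under the hypotheses of [13].

**Assumption 3.1.**

(a) $g\in\Gamma_0(H_1)$, $f\in\Gamma_0(H_2)$, and $A\ne0$ is bounded and linear.

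(b) $\Omega=\operatorname{argmin}g\cap A^{-1}(\operatorname{argmin}f)\ne\emptyset$.

(c) $\omega$ is $\varpi$-strongly convex, $\nabla\omega$ is $L_\omega$-Lipschitz, and $0<\gamma\le2/(L_\omega+\varpi)$.

By [12], $S$ is then a $\rho$-contraction with $\rho=(1-2\gamma\varpi L_\omega/(L_\omega+\varpi))^{1/2}$.

**Algorithm 1** ([13], with the stopping test omitted)

**Step 0.** Choose $\lambda>0$, $\delta\in(0,2]$, $\{\beta_n\}\subset(0,1)$ and $x_1\in H_1$.

**Step 1.** Compute $x_{n+1}$ from (1.3), with $\mu_n,\tau_n$ satisfying (1.4), and repeat. If $x_n\in\Omega$, then $T_\mu x_n=x_n$ for all $\mu$, and (1.4) is not imposed.

A *run* is any infinite sequence obtained in this way. Put

$$L=\|A\|^2,\quad v=Sx^*-x^*,\quad\varphi=F\circ A,\quad\psi=\lambda(g-\min g),\quad\Phi=\varphi+\psi .$$

Lemma 2.1 gives, for all $x,p\in H_1$,

$$\|r(x)\|^2\le2\varphi(x),\qquad\varphi(p)\le2\varphi(x)+L\|p-x\|^2,\tag{3.1}$$

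$$2\langle A^*r(x),x-p\rangle\ge2\varphi(x)-2\varphi(p)+\|r(x)-r(p)\|^2.\tag{3.2}$$

**Theorem 3.2.** *Let Assumption 3.1 hold and let $0<a\le1$. Suppose that*

(i) *$\beta_n$ is nonincreasing, $\beta_n\to0$, and $\limsup(\beta_{n+1}^{-1}-\beta_n^{-1})<2(1-\rho)$;*

(ii) *one BiG-SAM sequence $\{\bar x_n\}$, with some $\mu\in(0,2/L)$, satisfies $\|\bar x_n-x^*\|=O(\beta_n^a)$.*

*Then every run of Algorithm 1 with the same $\lambda,\gamma,\beta_n$ satisfies $\|x_n-x^*\|=O(\beta_n^{a/2})$.*

*Proof.* We link the two methods through the nondecreasing function
$$G(\alpha)=\sup_{d\in H_1}\Big\{\langle v,d\rangle-\|d\|^2-\frac{\Phi(x^*+d)}{\alpha}\Big\},\qquad\alpha>0 .$$

**Step 1.** We show that $G(\alpha)=O(\alpha^a)$ as $\alpha\to0$.

Put $\theta=\max\{\mu L-1,0\}<1$. By (3.1) and (3.2),
$$\|x-\mu A^*r(x)-p\|^2\le\|x-p\|^2+\mu\big(2\varphi(p)+\theta\|r(x)\|^2-\|r(x)-r(p)\|^2\big).$$
The last two terms in the parentheses sum to at most $\frac{\theta}{1-\theta}\|r(p)\|^2$. By (3.1) and Lemma 2.2, there is thus $M>0$ such that
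$$\|T_\mu x-p\|^2\le\|x-p\|^2+M\Phi(p)\quad\text{for all }x,p.$$
Consequently,
$$\|\bar x_{n+1}-p\|^2\le\|\bar x_n-p\|^2+M\Phi(p)+2\beta_n\langle S\bar x_n-p,\bar x_{n+1}-p\rangle.\tag{3.3}$$

Let $p=x^*+d$ with $\|d\|\le\|v\|$. By (ii), uniformly in $d$,
$$\|\bar x_n-p\|^2=\|d\|^2+O(\beta_n^a),\qquad\langle S\bar x_n-p,\bar x_{n+1}-p\rangle=\|d\|^2-\langle v,d\rangle+O(\beta_n^a).$$
Sum (3.3) over $N\le n<N+\lceil1/\beta_N\rceil$. For large $N$, condition (i) gives $\beta_N/3\le\beta_n\le\beta_N$ in this range, so $\frac13\le\sum\beta_n\le2$. We obtain
$$\langle v,d\rangle-\|d\|^2\le\frac{3M}{\beta_N}\Phi(x^*+d)+C\beta_N^a .$$
If $\|d\|>\|v\|$, the left side is negative. Hence $G(\beta_N/(3M))\le C\beta_N^a$. The claim follows since $G$ is monotone and $\beta_{N+1}/\beta_N\to1$.

**Step 2.** We show that $s_n=T_{\mu_n}x_n$ satisfies, for some $c>0$,
$$\|s_n-x^*\|^2\le\|x_n-x^*\|^2-c\,\Phi(s_n).\tag{3.4}$$

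This is clear if $x_n\in\Omega$. Otherwise (1.4) yields
$$\mu_n\ge\mu_0:=\frac{\delta}{2\max\{L,1\}},\qquad\mu_n\|A^*r(x_n)\|^2\le(4-\delta)h_n .$$
Put $y_n=x_n-\mu_nA^*r(x_n)$. From (3.2) and $h_n\le\varphi(x_n)$ we get
$$\|y_n-x^*\|^2\le\|x_n-x^*\|^2-\delta\mu_n\varphi(x_n).$$
Lemma 2.2 then gives
$$\|s_n-x^*\|^2\le\|x_n-x^*\|^2-\delta\mu_n\varphi(x_n)-\|y_n-s_n\|^2-2\mu_n\psi(s_n).$$
Since $\|x_n-y_n\|^2\le4\mu_n\varphi(x_n)$, it follows from (3.1) that
$$\Phi(s_n)\le(2/\mu_0+8L)\mu_n\varphi(x_n)+2L\|y_n-s_n\|^2+\mu_n\psi(s_n)/\mu_0 .$$
The last two inequalities prove (3.4).

**Step 3.** We estimate $a_n=\|x_n-x^*\|$.

By (3.4), $a_{n+1}\le(1-(1-\rho)\beta_n)a_n+\beta_n\|v\|$, so $\{a_n\}$ is bounded. Expanding $a_{n+1}^2$ and using (3.4) again, we find for $\beta_n\le1/4$ that
$$a_{n+1}^2\le(1-2(1-\rho)\beta_n)a_n^2+2\beta_n\Big[\langle v,s_n-x^*\rangle-\frac{c\,\Phi(s_n)}{4\beta_n}\Big]+C\beta_n^2 .$$
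Let $\eta\in(0,1)$ and take $d=\eta(s_n-x^*)$ in the definition of $G$. As $\Phi$ is convex and $\Phi(x^*)=0$, the bracket is at most $\eta a_n^2+G(4\beta_n/c)/\eta$. By Step 1,
$$a_{n+1}^2\le(1-2(1-\rho-\eta)\beta_n)a_n^2+C\beta_n^{1+a}.$$
For small $\eta$, Lemma 2.3 gives $a_n^2=O(\beta_n^a)$. □

To decide whether the loss is real, we turn to the nearest-point problem. The averaging parameters below are those used in the experiments of [13].

**Assumption 3.3.**

(a) $g=0$, $f$ is the indicator function of a nonempty closed convex set $Q\subset H_2$, and $A\neq0$ is bounded, linear and surjective.

(b) $\omega(x)=\frac12\|x-u\|^2$ and $\gamma=1$.

(c) $\beta_n=1/(n+1)$ and $\tau_n\equiv\tau\in(0,4)$.

Now $S\equiv u$, $\rho=0$ and $x^*=P_{A^{-1}(Q)}u$. Since $l_n=0$, the bounds in (1.4) hold with $\delta=\min\{\tau,4-\tau\}$. Put
$$B=AA^*,\qquad\kappa=\|B\|\,\|B^{-1}\|,\qquad\epsilon=\frac\tau2,\qquad D(r)=\frac{\epsilon\|r\|^2}{\langle Br,r\rangle}\,r,\qquad D(0)=0 .$$
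Algorithm 1 has $\mu_nr(x_n)=D(r(x_n))$. Its iterates do not change when $(A,Q)$ is replaced by $(cA,cQ)$ with $c>0$. The value $\tau=1$ is Polyak's original step-size for $\frac12\|r(x)\|^2$.

The vector $u-x^*$ is orthogonal to $\ker A$, so $u-x^*=A^*y_0$ for some $y_0\in H_2$. The projection inequality and the surjectivity of $A$ give $\langle y_0,z-Ax^*\rangle\le0$ for all $z\in Q$. For any positive step-sizes in (1.3), the rescaled variables
$$w_n=n(x_n-x^*),\qquad r_n=n\,r(x_n),\qquad k_n=\mu_nr_n-y_0$$
satisfy
$$w_{n+1}=w_n-A^*k_n.\tag{3.5}$$
The error is $O(1/n)$ exactly when $\{w_n\}$ is bounded.

**Lemma 3.4.** *Let Assumption 3.3 hold. Let $y$ be a nonnegative multiple of $y_0$, and put*
$$w^*=A^*B^{-1}y,\qquad d_n=r_n-y,\qquad E_n=\|r_n\|^2-2\langle y,Aw_n\rangle+\|y\|^2.$$
*Then, for any positive step-sizes, $E_n\ge0$ and*
$$\|w_{n+1}-w^*\|^2\le\|w_n-w^*\|^2-2\langle k_n,d_n\rangle+\langle Bk_n,k_n\rangle,\tag{3.6}$$
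$$E_{n+1}\le E_n-2\langle Bk_n,d_n\rangle+\|Bk_n\|^2.\tag{3.7}$$

*Proof.* The sets $Q_n=n(Q-Ax^*)$ contain $0$ and increase with $n$. The point $z_n=Aw_n-r_n$ equals $P_{Q_n}Aw_n$. Hence $\langle r_n,z_n\rangle\ge0$ and $\langle y_0,z_n\rangle\le0$. It follows that $E_n=\|d_n\|^2-2\langle y,z_n\rangle\ge0$ and
$$\langle k_n,A(w_n-w^*)\rangle=\langle k_n,d_n+z_n\rangle\ge\langle k_n,d_n\rangle .$$
With (3.5), this gives (3.6). Since $z_n\in Q_{n+1}$, we have $\|r_{n+1}\|\le\|Aw_{n+1}-z_n\|=\|r_n-Bk_n\|$, which gives (3.7). □

We shall add a multiple of (3.7) to (3.6). Combining a squared distance with a function value in this way is a familiar device from control theory; compare [7].

**Lemma 3.5.** *Let $\tau\in(0,4)$ and $I\preceq B\preceq\min\{4,4/\tau\}I$. Then $U=I-BD$ is nonexpansive for the norm given by $\|d\|_*^2=\langle B^{-1}d,d\rangle+\frac12\|d\|^2$.*

*Proof.* For $\tau<1$, the map $U$ is a convex combination of $I$ and the map corresponding to $\tau=1$. So let $\tau\ge1$ and put $K=4/\tau=2/\epsilon\in(1,4]$. The map $U$ is continuous, positively homogeneous, and smooth away from $0$. It suffices to show that $\|U'(r)d\|_*\le\|d\|_*$ when $\|r\|=1$.

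Write $d=pr+e$ with $e\perp r$, and set
$$\alpha=\langle Br,r\rangle,\quad j=\frac{\langle Br,e\rangle}{\alpha},\quad t=p-j,\quad\Delta=\frac{\langle Be,e\rangle}{\alpha}-j^2,\quad\theta=1+\alpha-\epsilon>0 .$$
Differentiation gives
$$k:=D'(r)d=\frac\epsilon\alpha\big(e+(p-2j)r\big),\tag{3.8}$$
and therefore
$$\langle k,d\rangle=\frac\epsilon\alpha(\|e\|^2+t^2-j^2),\quad\langle Bk,k\rangle=\frac{\epsilon^2}\alpha(\Delta+t^2),\quad\langle Bk,d\rangle=\epsilon(\Delta+t^2+2tj).$$
Using $\|Bk\|^2\le K\langle Bk,k\rangle$ and then minimizing over $t$, we obtain
$$\begin{aligned}\frac\alpha\epsilon\big(\|d\|_*^2-\|d-Bk\|_*^2\big)&\ge2\|e\|^2+(\theta-2)\Delta-2j^2+\theta t^2+2\alpha tj\\&\ge2\|e\|^2+(\theta-2)\Delta-(2+\alpha^2/\theta)j^2 .\end{aligned}$$

The last expression vanishes if $e=0$. Otherwise normalize $\|e\|=1$, and put $b=\langle Be,e\rangle$ and $J=\langle Br,e\rangle^2$. After multiplication by $\alpha^2$, the expression becomes
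$$R(b,J)=2\alpha^2+(\theta-2)(\alpha b-J)-(2+\alpha^2/\theta)J .$$
Since $I\preceq B\preceq KI$, we have $\alpha,b\in[1,K]$ and
$$0\le J\le\min\{(\alpha-1)(b-1),\,(K-\alpha)(K-b)\}.$$
For fixed $\alpha$, the pair $(b,J)$ thus lies in the triangle with vertices $(1,0)$, $(K,0)$ and $(1+K-\alpha,(\alpha-1)(K-\alpha))$. As $R$ is affine, it is enough to check the vertices.

At the first two, $R=\alpha(2\alpha+(\alpha-1)b-\epsilon b)\ge0$ because $\epsilon b\le2$. At the third, $\alpha b-J=K$ and
$$R=\frac{\alpha-1}{\theta}\Big[\alpha^3-\frac{(K-2)^2}{K}+(4-K)\alpha\theta\Big].$$
This is nonnegative, since $(K-2)^2\le K$ for $1\le K\le4$. □

**Theorem 3.6.** *Under Assumption 3.3, the following hold for all $Q$, $u$ and $x_1$.*

(i) *BiG-SAM with any $\mu\in(0,2/L)$ satisfies $\|x_n-x^*\|=O(1/n)$.*

(ii) *Algorithm 1 satisfies $\|x_n-x^*\|=O(1/\sqrt n)$.*

(iii) *If $\kappa\le\min\{4,4/\tau\}$, then Algorithm 1 satisfies $\|x_n-x^*\|=O(1/n)$.*

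*Proof.* (i) Take $y=y_0/\mu$. Then $k_n=\mu d_n$, and (3.6) shows that $\|w_n-w^*\|$ is nonincreasing.

(ii) Apply Theorem 3.2 with $a=1$, noting that $\beta_{n+1}^{-1}-\beta_n^{-1}=1$ and $\rho=0$.

(iii) Rescale so that $I\preceq B\preceq\kappa I$. Choose the nonnegative multiple $y$ of $y_0$ for which $D(y)=y_0$. Then $d_n-Bk_n=U(r_n)-U(y)$. Put $V_n=\|w_n-w^*\|^2+\frac12E_n$. Lemmas 3.4 and 3.5 give
$$V_{n+1}-V_n\le\|U(r_n)-U(y)\|_*^2-\|r_n-y\|_*^2\le0 .$$
Hence $\{w_n\}$ is bounded. □

Part (i) is an iterative analogue of the classical rate for Tikhonov regularization under a source condition [5]. We now show that (ii) is sharp up to one logarithm.

**Theorem 3.7.** *Let $A$ be bounded, linear and surjective, let $\dim H_2\ge3$, and let $\tau\in(0,4)$. Suppose that*
$$\kappa>\min\{4/\tau,\ 7+4\sqrt3\}.$$
*Then there are a closed convex cone $Q$, a point $u$, and a nonempty open set of initial points for which Algorithm 1, under Assumption 3.3, satisfies*
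$$\|x_n-x^*\|\asymp\frac1{\sqrt n\,\log n}.$$
*For each $b\in(\frac12,1)$, the same statement holds with the rate $n^{-b}$.*

*Proof.* We make $w_n$ oscillate across the edge of a wedge. We then bend the faces of the wedge so that each visit to a face pushes $w_n$ along the edge. There are four steps.

**Step 1.** We reduce to three dimensions.

Choose a three-dimensional subspace $X\subset H_2$ on which the compression $B_X=P_XB|_X$ has condition number $\kappa'>\min\{4/\tau,7+4\sqrt3\}$. Let $b_1\le b_3\le b_2$ be its eigenvalues. Take an orthonormal basis $e_1,e_2,e_3$ of $X$ in which $e_3$ is an eigenvector for $b_3$ and $e_1$ is specified below. After rescaling $A$ so that $\langle Be_1,e_1\rangle=1$, and choosing the sign of $e_2$, we have
$$B_X=\begin{pmatrix}1&c&0\\c&\Delta+c^2&0\\0&0&b_0\end{pmatrix},\qquad c\ge0,\quad\Delta,b_0>0 .$$

*Case I: $\kappa'>4/\tau$.* Let $e_1$ be an eigenvector for $b_1$. Then $c=0$ and $\epsilon\Delta>2$.

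*Case II: $7+4\sqrt3<\kappa'\le4/\tau$.* Here $\epsilon<1/2$. Choose $e_1\perp e_3$ with Rayleigh quotient $(b_1+b_2)/4\in[b_1,b_2]$ before rescaling. The upper $2\times2$ block then has trace $4$, so
$$\Delta=\frac{16\kappa'}{(1+\kappa')^2}<1,\qquad c^2=3-\Delta>2 .$$

We shall take $u=\epsilon A^*e_1$ and $Q=Q_0\oplus X^\perp$, where $Q_0$ is a closed convex cone contained in $\{Z\in X:Z_1\le0\}$. Then $x^*=0$ and $y_0=D(e_1)$. By (3.5), the vectors $Y_n=P_XAw_n$ satisfy
$$Y_{n+1}=Y_n-B_X\big(D(r_n)-D(e_1)\big),\qquad r_n=(I-P_{Q_0})Y_n.\tag{3.9}$$
Moreover $w_n-w_1\in A^*X$, and $P_XA$ is injective on $A^*X$. Hence $\|w_n\|\asymp\|Y_n\|$ whenever $\|Y_n\|\to\infty$.

**Step 2.** We construct a robust oscillation for a planar map.

Let $\sigma(q)=P_{[-1,1]}q$ and
$$\Gamma\binom pq=\binom pq-\epsilon N\binom{p}{\sigma(q)},\qquad N=\begin{pmatrix}1&-c\\c&\Delta-c^2\end{pmatrix}.$$
We claim that there is a nonempty compact set $W\subset\mathbb R^2$ such that $\Gamma(W)\subset\operatorname{int}W$ and no forward orbit in $W$ stays in the strip $|q|\le1$.

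In Case I, take
$$W=\{|p|\le1,\ \tfrac12\le|q|\le\epsilon\Delta-\tfrac34\}.$$
The coordinate $p$ is multiplied by $1-\epsilon\in(-1,1)$. The new value of $|q|$ is $(\epsilon\Delta-1)|q|$ if $|q|\le1$, and $\epsilon\Delta-|q|$ otherwise. It therefore lies in $(\frac12,\epsilon\Delta-1]$. Since $\epsilon\Delta-1>1$, both properties hold.

In Case II, put $\tilde q=q-cp$. The map $\Gamma$ becomes
$$p^+=(1-\epsilon)p+\epsilon c\,\sigma(q),\qquad\tilde q^+=\tilde q-\epsilon\Delta\,\sigma(q).$$
Let $W_0=\{|p|\le c+1,\ |\tilde q|\le c(c+1)+2\}$. On $W_0$ we have $|p^+|<c+1$. Also $0<\epsilon\Delta<1$, and $\sigma(q)=\operatorname{sign}\tilde q$ whenever $|\tilde q|\ge c(c+1)+1$. Hence $\Gamma(W_0)\subset\operatorname{int}W_0$.

On the strip, $\Gamma=I-\epsilon N$. Since $\det N=\Delta>0$ and $\operatorname{tr}N=1+\Delta-c^2<0$, both eigenvalues of $I-\epsilon N$ have real part greater than $1$. This matrix therefore expands some norm by a factor greater than $1$.

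Next, $\Gamma(p,q)=0$ implies
$$q=\epsilon\Big(\Delta-\frac{c^2}{1-\epsilon}\Big)\sigma(q).$$
The coefficient is negative, so $q=0$, and then $p=0$. Thus the origin has no other preimage. Let $O$ be a sufficiently small open ball about $0$ in the expanded norm. Then $\Gamma(W_0\setminus O)$ misses $\overline O$, by expansion near $0$ and by compactness elsewhere. Take $W=W_0\setminus O$. An orbit in $W$ that stayed in the strip would be unbounded, so the claim is proved.

Consequently, there are $\eta>0$ and $M\in\mathbb N$ with the following property.

(P) *If $(p_1,q_1)\in W$ and $\|(p_{n+1},q_{n+1})-\Gamma(p_n,q_n)\|\le\eta$ whenever $(p_n,q_n)\in W$, then the sequence stays in $W$, and $|q_n|\ge1+\eta$ for at least one of any $M$ consecutive indices.*

The first assertion holds for small $\eta$ because $\Gamma(W)$ is a compact subset of $\operatorname{int}W$. If the second failed with $\eta=1/M$ for all large $M$, a diagonal argument would produce an exact orbit in $W$ that stays in the strip.

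**Step 3.** We realize this oscillation in (3.9).

For small $m>0$, let $K=\{Z\in X:Z_1+m|Z_2|\le0\}$. Consider the points
$$Y=(1+mp,\ mq,\ t),\qquad(p,q)\in W,\quad t\in\mathbb R .$$
The residual $r=(I-P_K)Y$ equals $(1+mp,mq,0)$ if $|q|\le1+mp$. Otherwise
$$r=\frac{1+mp+m^2|q|}{1+m^2}\,(1,\ m\operatorname{sign}q,\ 0).$$
In both cases, uniformly on $W$,
$$r=e_1+m(p,\sigma(q),0)+O(m^2),\qquad(P_KY)_2=m(q-\sigma(q))+O(m^2).$$
By (3.8), the matrix of $B_XD'(e_1)$ on $\operatorname{span}\{e_1,e_2\}$ is $\epsilon N$. Thus one step of (3.9), with $K$ in place of $Q_0$, sends $(p,q)$ to $\Gamma(p,q)+O(m)$.

Fix $m$ so small that this error is at most $\eta/2$, that $\langle r,e_1\rangle\in[\frac34,\frac54]$, and that $|(P_KY)_2|\ge m\eta/2$ whenever $|q|\ge1+\eta$.

Let $\zeta$ be one of the functions
$$\zeta(s)=\int_0^s\frac{dx}{\log(e+1/x)}\qquad\text{or}\qquad\zeta(s)=s^{1+\nu}\quad(\nu>0).$$
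Both are convex and $C^1$ on $[0,\infty)$, with $\zeta(0)=\zeta'(0)=0$. Define
$$Q_0=\overline{\big\{Z:\ Z_3>0,\ \ Z_1+m|Z_2|+Z_3\,\zeta(|Z_2|/Z_3)\le0\big\}} .$$
The last term is a perspective function, so $Q_0$ is a closed convex cone. It lies in $K$ and contains $e_3$. The sets $Q_0-te_3$ therefore increase with $t$. Their union is dense in $K$, because $t\zeta(s/t)\to0$ as $t\to\infty$.

By Lemma 2.4, $P_{Q_0}Y-P_KY\to0$ as $t\to\infty$, uniformly for $(p,q)\in W$. Hence there is $t_0\ge2$ such that, for $t\ge t_0$ and $(p,q)\in W$, the vectors $Z=P_{Q_0}Y$ and $r=Y-Z$ have these properties:

- one step of (3.9) sends $(p,q)$ to within $\eta$ of $\Gamma(p,q)$;
- $\langle r,e_1\rangle\in[\frac12,2]$, $Z_3\in[t/2,2t]$ and $|Z_2|\le C$;
- $|Z_2|\ge m\eta/4$ whenever $|q|\ge1+\eta$.

**Step 4.** We compute the drift along the edge.

Put $\pi(s)=s\zeta'(s)-\zeta(s)=\int_0^sx\zeta''(x)\,dx$, which is nonnegative and nondecreasing. The vector $r$ is normal to $Q_0$ at $Z$. It is therefore a multiple of a subgradient of the function defining $Q_0$, which gives
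$$\langle r,e_3\rangle=-\langle r,e_1\rangle\,\pi(|Z_2|/Z_3).$$
The third coordinate of (3.9) now reads
$$t^+-t=b_0\,\frac{\epsilon\|r\|^2}{\langle Br,r\rangle}\,\langle r,e_1\rangle\,\pi(|Z_2|/Z_3).\tag{3.10}$$
The factor in front of $\pi$ lies between two positive constants.

Choose $x_1$ such that $P_XAx_1$ has $(p_1,q_1)\in\operatorname{int}W$ and $t_1>t_0$. These points form a nonempty open set, since $P_XA$ is continuous and onto. By induction, $(p_n,q_n)\in W$ and $t_{n+1}\ge t_n$ for all $n$. By (P) and (3.10),
$$0\le t_{n+1}-t_n\le C\pi(C/t_n)\quad\text{for all }n,$$
while $t_{n+1}-t_n\ge C^{-1}\pi(C^{-1}/t_n)$ at least once in any $M$ consecutive steps.

For the first choice of $\zeta$, we have $\pi(s)\sim s/\log^2(1/s)$ as $s\to0$, and we put $\Theta(t)=t^2\log^2t$. For the second, $\pi(s)=\nu s^{1+\nu}$, and we put $\Theta(t)=t^{2+\nu}$. In either case the increments of $\Theta(t_n)$ are nonnegative and bounded, and at least one in every $M$ exceeds a fixed positive constant. Hence $\Theta(t_n)\asymp n$, that is,
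$$t_n\asymp\frac{\sqrt n}{\log n}\qquad\text{or}\qquad t_n\asymp n^{1/(2+\nu)} .$$
By Step 1, $\|x_n-x^*\|=\|w_n\|/n\asymp t_n/n$. Finally, $(1+\nu)/(2+\nu)$ takes every value in $(\frac12,1)$. □

Theorems 3.6 and 3.7 give an exact threshold.

**Corollary 3.8.** *Under Assumption 3.3, fix $A$ with $\dim H_2\ge3$ and fix $\tau\in[1,4)$. Algorithm 1 has error $O(1/n)$ for all $Q,u,x_1$ if and only if*
$$\tau\kappa\le4 .$$
*If $\tau\kappa>4$, the largest $b$ for which its error is always $O(n^{-b})$ is $b=1/2$.*

**Remark 3.9.** In Theorem 3.7 we have $\|r_n\|\asymp1$, so $h_n+l_n\asymp n^{-2}$. This is also the order guaranteed for BiG-SAM by Theorem 3.6(i), so the inner stopping test gives no sign of the loss. Two cases are not settled here: the range $4<\kappa\le\min\{4/\tau,7+4\sqrt3\}$ for $\tau<1$, and the sharpness of Theorem 3.2 for $a<1$.

The loss can be avoided without knowing $\|A\|$. It suffices to use a secant test of the kind found in [3, 9]. No step is ever rejected.

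**Algorithm 2**

**Step 0.** Choose any $\mu_1>0$ and $x_1\in H_1$.

**Step 1.** Compute $x_{n+1}$ from (1.3).

**Step 2.** If $\mu_n\|Ax_{n+1}-Ax_n\|^2\le\|x_{n+1}-x_n\|^2$, put $\mu_{n+1}=\mu_n$. Otherwise put $\mu_{n+1}=\mu_n/2$. Return to Step 1.

**Theorem 3.10.** *Under Assumption 3.3, Algorithm 2 satisfies $\|x_n-x^*\|=O(1/n)$ for all $Q,u,x_1,\mu_1$ and every value of $\kappa$.*

*Proof.* The test can fail only when $\mu_n>1/L$. So for large $n$ it holds, and $\mu_n$ equals a constant $\mu$. Take $y=y_0/\mu$ and put $\xi_n=w_{n+1}-w_n$. For large $n$ we have $k_n=\mu d_n$, and Lemma 3.4 gives
$$\|w_{n+1}-w^*\|^2\le\|w_n-w^*\|^2+\|\xi_n\|^2,\qquad\mu E_{n+1}\le\mu E_n-2\|\xi_n\|^2+\mu\|A\xi_n\|^2 .$$
Since $(n+1)(x_{n+1}-x_n)=\xi_n-w_n/n$, the test implies $\sqrt\mu\|A\xi_n\|\le\|\xi_n\|+C\|w_n\|/n$. Thus
$$\mu\|A\xi_n\|^2\le\tfrac32\|\xi_n\|^2+C\|w_n\|^2/n^2 .$$
For $V_n=1+\|w_n-w^*\|^2+2\mu E_n$ we obtain $V_{n+1}\le(1+C/n^2)V_n$. Hence $\{w_n\}$ is bounded. □

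## 4. ILLUSTRATIONS

Both examples are worked out exactly. They use $g=0$, the indicator function $f$ of $Q$, $S\equiv u$, $\beta_n=1/(n+1)$ and $\tau=2$.

**Example 4.1.** Let $A=\operatorname{diag}(1,2,1)$, $u=(1,0,0)$, and
$$Q=\overline{\{Z\in\mathbb R^3:\ Z_3>0,\ Z_1+\tfrac12|Z_2|+Z_2^2/Z_3\le0\}} .$$
This set is the intersection of two quadratic cones, and $x^*=0$. By the proof of Theorem 3.6(i), BiG-SAM with $\mu\in(0,\frac12)$ satisfies $\|x_n\|\le(\|x_1\|+2/\mu)/n$.

For Algorithm 1, write $w_n=(p,q,t)$ and first replace $Q$ by the wedge $Z_1+\frac12|Z_2|\le0$. Near $(p,q)=(\frac32,\pm\frac12)$ the step-size is $5/8$, and (3.5) reads
$$p^+=1+\frac{p-|q|}2,\qquad q^+=\mp\frac{p-|q|}2 .$$
Two steps send a whole neighborhood of $(\frac32,\frac12)$ to that point.

Now return to $Q$ and start in this neighborhood with $t$ large. As in Steps 3 and 4 of Theorem 3.7, $t_n$ increases to infinity and the deviation from the wedge dynamics tends to zero. So $(p_n,q_n)$ approaches the cycle $(\frac32,\pm\frac12)$. On the cycle, $|Z_2|=1/5$ and $\mu_n\langle r_n,e_1\rangle=1$. Formula (3.10) gives $t_{n+1}-t_n\sim1/(25t_n^2)$, and therefore
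$$\|x_n-x^*\|\sim(3/25)^{1/3}\,n^{-2/3}.$$
The step-sizes converge to $5/8$, which exceeds the bound $2/\|A\|^2=1/2$ for constant step-sizes.

**Example 4.2.** The comparison in Theorem 3.2 cannot be reversed. Let $A:\mathbb R\to\mathbb R^2$ be the non-surjective operator $Ax=(x,0)$. Let $Q=\{(s,z):z\ge\max\{s,0\}^k\}$ with an integer $k\ge2$, and let $u=x_1=1$. Then $x^*=0$. For $x>0$ we have $P_QAx=(s,s^k)$, where $x=s+ks^{2k-1}$.

The self-adaptive step sends $x$ to $(1-1/k)s\le(1-1/k)x$. Hence Algorithm 1 satisfies $0<x_n\le k/n$.

The constant step $\mu=1$ sends $x$ to $s$, which increases with $x$ and is at least $x-kx^{2k-1}$. Put $b_n=\frac12\beta_n^{1/(2k-1)}$. Since $\beta_n(1-b_n)\ge kb_n^{2k-1}$, the inequality $x_n\ge b_n$ implies $x_{n+1}\ge b_n\ge b_{n+1}$. Thus BiG-SAM satisfies
$$x_n\ge\tfrac12(n+1)^{-1/(2k-1)} .$$
Together, the two examples show that neither method dominates the other.
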